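# Tuning the Bridge: Mallows' $C_p$ and the Critical Exponent $\gamma=3$

Claude

*Autonomous unpublished manuscript*

Bridge regression, with penalty $\lambda\sum|\beta_j|^\gamma$, is nonlinear unless $\gamma=2$. Fu (1998) asked whether a criterion such as Mallows' $C_p$ can select its two parameters. We answer this question for Gaussian errors, an arbitrary fixed design of rank $d$, and exponents in a fixed interval $[\gamma_0,\Gamma]$ with $\gamma_0>1$. If $\Gamma\le3$, minimizing $C_p$ jointly over $(\lambda,\gamma)$ gives at most $1+\epsilon$ times the smallest available loss, plus a polylogarithmic remainder. If $\Gamma>3$, the worst-case remainder is $d^{(\Gamma-3)/(3\Gamma-7)}$, up to logarithmic factors. The dimensions, the norms of the design and the mean, and the range of $\lambda$ otherwise enter only through logarithms. No sparsity or eigenvalue condition is needed. The same threshold governs the delta-method formula for the total variance of the fit. We also treat generalized cross-validation (GCV) when $d/n\to0$. The endpoint $\gamma=1$ is not covered.

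**Key Words:** Bridge regression; Degrees of freedom; Delta method; GCV; Oracle inequality; Stein's unbiased risk estimate.

## 1. INTRODUCTION

Let $y=\mu+z$, where $\mu=X\beta$ and $z\sim N(0,\sigma^2I_n)$. The design $X$ is a fixed $n\times p$ matrix of rank $d$ with nonzero columns $x_j$. For $\theta=(\lambda,\gamma)$, the bridge estimator of Frank and Friedman (1993) is
$$\hat\beta_\theta=\arg\min_b\Big\{\|y-Xb\|^2+\lambda\sum_j|b_j|^\gamma\Big\}.$$
It is ridge regression at $\gamma=2$ and the lasso (Tibshirani 1996) at $\gamma=1$.

The purpose of the family is to let the data choose the exponent. Fu (1998) made this choice by GCV, and found in simulations that the tuned bridge was often worse than ridge regression, one of its own members. He pointed to the nonlinearity of the estimator, and closed by asking whether $C_p$ or related criteria would do better.

For ridge regression, Li (1986) and Kneip (1994) established the optimality of $C_p$ on arbitrary designs. Their arguments use linearity. For a nonlinear fit with Jacobian $J$, the natural form of $C_p$ is the unbiased risk estimate of Stein (1981), which charges for $\operatorname{tr}J$. Donoho and Johnstone (1995) studied its minimizer for soft thresholding, and Tibshirani and Rosset (2019) studied the optimism that such minimization creates.

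The closest general result is that of Bellec and Zhang (2021). They showed that the error of Stein's estimate is governed by $\operatorname{tr}J^2$, and derived an oracle inequality for finitely many Lipschitz estimators. Its remainder grows polynomially with the number of candidates and with squared norms of Jacobians, which in general can be of order $n$. Other guarantees use random designs (Miolane and Montanari 2021; Bellec and Shen 2022) or moment bounds on higher derivatives (Barnhard 2026). Criteria specific to bridge penalties have been proposed by Fu (2005), Kawano (2012), and Loría and Bhadra (2022).

In this article we determine the worst-case cost of tuning the bridge by $C_p$, up to logarithmic factors, for exponents in $[\gamma_0,\Gamma]\subset(1,\infty)$. The main step is a reverse Poincaré inequality that holds on every design. For $\gamma\le3$, it bounds $\operatorname{tr}J^2$ by the true variance of the fit, up to logarithms. For $\gamma>3$, it holds with a polynomial loss that cannot be removed.

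Section 2 describes the structure of the fit. Section 3 treats its variance, and Section 4 the selection of $\gamma$ and $\lambda$. Section 5 gives matching lower bounds on orthonormal designs, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2. THE STRUCTURE OF THE BRIDGE FIT

We take $\sigma=1$. The general case follows on replacing $y$ by $y/\sigma$ and $\lambda$ by $\lambda\sigma^{\gamma-2}$. Fix $1<\gamma_0\le\Gamma<\infty$, and let $B$ be any number with
$$B\ge\max\{3,\ n,\ p,\ \|X\|,\ \|\mu\|\},$$
where $\|X\|$ is the operator norm. Put
$$\Theta=[B^{-1},B]\times[\gamma_0,\Gamma],\qquad \ell=\log B,$$
$$\alpha=\frac1{\max(\Gamma,3)-2},\qquad \nu=\frac{1-\alpha}{3-\alpha}.$$
Thus $\alpha=1$ and $\nu=0$ when $\Gamma\le3$, while $\nu=(\Gamma-3)/(3\Gamma-7)$ when $\Gamma>3$. The letters $C$ and $c$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $\gamma_0$ and $\Gamma$.

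Write $f=X\hat\beta_\theta$ for the fit and $r=y-f$ for the residual. Let
$$q=\frac{\gamma}{\gamma-1},\qquad \psi(u)=|u|^{q-1}\operatorname{sign}(u),\qquad \omega(u)=\psi'(u)=(q-1)|u|^{q-2}.$$
After multiplying every column by $\{2/(\lambda\gamma)\}^{1/\gamma}$, the normal equations become
$$y=r+\sum_jx_j\psi(u_j),\qquad u_j=x_j^Tr. \tag{2.1}$$
Because $\psi$ is increasing, any two responses satisfy $\langle r-r',f-f'\rangle\ge0$. Hence $r$ and $f$ are 1-Lipschitz functions of $y$. Both vanish at $y=0$.

Put $\omega_j=\omega(u_j)$ and $g(A)=A(I+A)^{-1}$, and define
$$M=\sum_j\omega_jx_jx_j^T,\qquad N=(I+M)^{-1},\qquad J=g(M)=I-N. \tag{2.2}$$
Where no $u_j$ vanishes, $N$ and $J$ are the Jacobians of $r$ and $f$. In the original units,
$$J=X(X^TX+D)^{-1}X^T,\qquad D=\operatorname{diag}\{\lambda\gamma(\gamma-1)|\hat\beta_j|^{\gamma-2}/2\}.$$
If some $\omega_j$ are infinite, we define $J$ as the limit obtained by increasing those weights to infinity.

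The loss, risk and total variance of the fit are
$$L(\theta)=\|f-\mu\|^2,\qquad R(\theta)=EL(\theta),\qquad V(\theta)=E\|f-Ef\|^2.$$
We also write $\mathrm{df}(\theta)=\operatorname{tr}J$ and $S(\theta)=\operatorname{tr}J^2$.

## 3. THE VARIANCE OF THE BRIDGE FIT

The delta-method formula (4.1) of Fu (1998) estimates the covariance matrix of $f$ by $J^2$, and therefore estimates $V$ by $S$. The Gaussian Poincaré inequality gives $V\le ES$. The difficulty is in the opposite direction, because a fit with small variance can have a large, rapidly changing Jacobian.

**Theorem 1.** *With probability at least $1-B^{-1}$, simultaneously for all $\theta\in\Theta$,*
$$S(\theta)\le \ell^C\,d^{(1-\alpha)/2}\{1+V(\theta)\}^{(1+\alpha)/2}. \tag{3.1}$$
*The same bound holds for $ES(\theta)$. In particular, if $\Gamma\le3$,*
$$V(\theta)\le ES(\theta)\le \ell^C\{1+V(\theta)\}.$$

The threshold comes from the weight $\omega$, which is square integrable at zero exactly when $\gamma<3$. On a general design, the distribution of the $u_j$ is unknown, and the directions that are fitted strongly can move all the weights at once. The proof shows that these directions are essentially confined to a nonrandom subspace whose dimension is about $V$. Outside this subspace, the $u_j$ stay near their typical sizes and do not accumulate at zero, apart from a set of columns with small total leverage.

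## 4. SELECTION OF γ AND λ

Define
$$C_p(\theta)=\|y-f\|^2+2\,\mathrm{df}(\theta).$$
For known variance this is also AIC, up to an additive constant. Let $\Lambda$ be any nonempty subset of $\Theta$, for example a grid or the whole rectangle. Let $\hat\theta\in\Lambda$ satisfy $C_p(\hat\theta)\le\inf_\Lambda C_p+1$.

**Theorem 2.** *With probability at least $1-B^{-1}$, for all $\theta\in\Theta$ and $0<\epsilon\le1$,*
$$\big|C_p(\theta)-\|z\|^2-L(\theta)\big|\le\epsilon L(\theta)+\epsilon^{-1}\ell^Cd^{\nu}, \tag{4.1}$$
*and*
$$L(\hat\theta)\le(1+\epsilon)\inf_{\theta\in\Lambda}L(\theta)+\epsilon^{-1}\ell^Cd^{\nu}. \tag{4.2}$$
*If $n\ge2d$, both statements remain true when the term $2\,\mathrm{df}$ is multiplied by the least squares estimate $\hat\sigma^2$.*

For $\Gamma\le3$ the remainder is polylogarithmic. The benchmark in (4.2) is the bridge fit that is best for the data actually observed.

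**Corollary 1.** *Consider a sequence of problems with $n\to\infty$, fixed $\gamma_0$ and $\Gamma$, and*
$$\inf_\Lambda R\,/\,(\ell^Cd^\nu)\to\infty,$$
*where $C$ is sufficiently large. Then $L(\hat\theta)/\inf_\Lambda L\to1$ in probability. If also $d/n\to0$, the same is true for any minimizer over $\Lambda$ of*
$$\mathrm{GCV}(\theta)=\frac{\|y-f\|^2}{n\{1-\mathrm{df}(\theta)/n\}^2}. \tag{4.3}$$

**Remark 1.** For $\gamma>1$, the effective number of parameters in Fu (1998) is $\operatorname{tr}g\{(\gamma-1)M\}$, rather than $\operatorname{tr}g(M)$. It is too small for $\gamma<2$ and too large for $\gamma>2$. Proposition 1 below shows that the difference matters.

## 5. ORTHONORMAL DESIGNS

Orthonormal designs already attain the powers of $d$ in Theorems 1 and 2.

**Theorem 3.** *Let $\Gamma>3$, $X=I_d$ and $B=d^\Gamma$, with $d$ sufficiently large.*

1. *If $\mu=0$, there is a point $\theta=(\lambda,\Gamma)\in\Theta$ with $V(\theta)\le C$ and $ES(\theta)\ge c\,d^{(1-\alpha)/2}$.*
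2. *Fix $0\le\nu'<\nu$, and let $\mu$ have equal positive coordinates with $\|\mu\|^2=d^{\nu'}$. Suppose that $\Lambda$ contains $[B^{-1},B]\times\{\Gamma\}$. Then*
$$c\,d^{\nu'}\le\inf_\Lambda R\le C\,d^{\nu'},\qquad \Pr\{L(\hat\theta)\ge d^\nu/(\log d)^C\}\ge1/3.$$

Thus, for every $\Gamma>3$, $C_p$ can lose a polynomial factor even though the best risk grows polynomially. At $\Gamma=4$, the largest exponent of the priors in Fu's simulations, $\nu=1/5$.

**Proposition 1.** *Let $X$ consist of the first $d$ columns of $I_n$, with $\mu=0$, $d\to\infty$ and $d/n\to0$. Fix $\gamma\in(1,2)$, and replace $\mathrm{df}$ in (4.3) by Fu's effective number of parameters. There are $\lambda_0,c>0$, depending only on $\gamma$, with the following property. With probability tending to one, every $\theta$ whose criterion is at most that of $(\lambda_0,\gamma)$ has $L(\theta)\ge cd$.*

In this example the loss tends to zero as $\lambda\to\infty$.

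## 6. DISCUSSION

Nonlinearity alone does not prevent the bridge from being tuned by a classical criterion. For exponents in $[\gamma_0,3]$, $C_p$ competes with the whole two-parameter family on any design. Two distinct things can go wrong. The ridge approximation to the degrees of freedom is biased, which is corrected by using $\operatorname{tr}J$. Beyond $\gamma=3$, the unbiased criterion itself can fluctuate too much.

The results have several limitations. The errors are Gaussian, and the loss is measured at the design points. Theorem 1 concerns the total variance of the fit, not the variances of individual coefficients. The powers of $\ell$ have not been optimized, and our bounds for them grow as $\gamma_0\to1$, so the theorems do not extend to the lasso by continuity. Finally, we do not address the cost of finding a global minimizer of the criterion.

## APPENDIX: MATHEMATICAL PROOFS

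Replacing $B$ by a fixed power, we may assume that $B$ is large. An event holds *with high probability* if its probability is at least $1-B^{-K}$ for any prescribed constant $K$, the constants in the event being allowed to depend on $K$. We use the same letter for a subspace and its orthogonal projector, and write $\|\cdot\|_F$ for the Frobenius norm.

We use the following standard facts.

- For a function $F$ of $z$, $\operatorname{var}F\le E\|\nabla F\|^2$. If $F$ is 1-Lipschitz, then $\Pr(|F-EF|>t)\le2e^{-t^2/2}$, with half this bound for each tail (Boucheron, Lugosi, and Massart 2013, chaps. 3 and 5).
- The map $g$ is monotone and concave on positive semidefinite matrices (Bhatia 1997, chap. V).
- If $0\preceq A\preceq A'$, then $\|A\|_F\le\|A'\|_F$.

With high probability $\|z\|\le B$, and then $\|r\|\le\|y\|\le2B$. In Sections A.1–A.4, $\theta\in\Theta$ is fixed and the columns are rescaled as in (2.1), so that $\|X\|\le2B^2$. Put
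$$Z=\langle z,f-\mu\rangle-\operatorname{tr}J,\qquad \Phi(v)=1+v+d^{(1-\alpha)/2}(1+v)^{(1+\alpha)/2}.$$

### A.1 Preliminaries

**Lemma 1.** *For every subspace $W$ of dimension $k$ and every $0<\delta<1$,*
$$\Pr(\|z\|\le B,\ \|Wr\|\le\delta)\le(B^C\delta^c)^k.$$

*Proof.* Let $y$ and $y'$ lie in this event, with $y-y'\in W$. By monotonicity,
$$\|r-r'\|^2\le\langle r-r',y-y'\rangle\le4B\delta.$$
The function $\psi$ is Hölder continuous on bounded sets, with exponent $\min(1,q-1)$. Hence (2.1) gives $\|y-y'\|\le B^C\delta^c$. Each slice of the event parallel to $W$ therefore lies in a cube of this side. The Gaussian density on the slice is at most one. □

In particular, almost surely no $u_j$ vanishes. Thus $r$ has density $\phi(z)\det(I+M)$, where $\phi$ is the standard Gaussian density and $z$ is regarded as a function of $r$.

Let $\Psi$ be an injective map of $r$ that is continuously differentiable off finitely many hyperplanes. Let $\pi$ be any probability density. A change of variables gives
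$$E\,\frac{\pi(\Psi(r))\,|\det\nabla\Psi(r)|}{\phi(z)\det(I+M)}\le1. \tag{A.1}$$
This use of the Jacobian goes back to Ramer (1974); see also Üstünel and Zakai (2000).

Take $\pi=\phi$ and $\Psi=z+t(f-\mu)$ with $|t|\le1/2$. This map is strictly monotone in $r$. Since $\log\det(I+tJ)\ge t\operatorname{tr}J-t^2S$, we obtain
$$E\exp\{-tZ-t^2(S+L/2)\}\le1. \tag{A.2}$$

For a subspace $P$, define
$$M_P=P^\perp MP^\perp,\qquad N_P=P^\perp(I+M_P)^{-1}P^\perp,\qquad J_P=g(M_P)=P^\perp-N_P.$$
The matrix $(I+M)^{1/2}N_P(I+M)^{1/2}$ is an orthogonal projector of rank $n-\dim P$. Hence $N_P\preceq N$ and $\operatorname{tr}\{(I+M)(N-N_P)\}=\dim P$. It follows that $J\preceq P+J_P$, and that for $0\preceq A\preceq M$,
$$\operatorname{tr}AN_P\le\operatorname{tr}AN\le\operatorname{tr}AN_P+\dim P,\qquad S\le\dim P+\|J_P\|_F^2. \tag{A.3}$$
We call $\tau_j=\omega_jx_j^TNx_j$ the leverage of column $j$. The leverages sum to $\operatorname{tr}J\le d$.

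**Lemma 2.** *If $0\preceq A'\preceq A$, then $\operatorname{tr}\{g(A)g(A')\}\ge\operatorname{tr}\{A(I+A)^{-2}A'\}$.*

*Proof.* Write $A'=A^{1/2}TA^{1/2}$ with $0\preceq T\preceq I$. The left side is concave in $T$, and the right side equals $\operatorname{tr}\{g(A)^2T\}$. It therefore suffices to treat the extreme points $T=UU^T$, where $U^TU=I$.

With $G=I+A$, the left side is then
$$\operatorname{tr}\{(U^TGU)^{-1}U^TG\,g(A)^2U\}.$$
The matrix $g(A)^2$ is a nonnegative combination of the spectral projectors $Q=1\{G\ge s\}$, $s>0$. For one such projector, put
$$Y=U^TGQU\succeq sU^TQU,\qquad Y'=U^TGQ^\perp U\preceq sU^TQ^\perp U.$$
The quantity $\operatorname{tr}\{(Y+Y')^{-1}Y\}$ decreases in $Y'$ and increases in $Y$. Replacing first $Y'$ and then $Y$ by these bounds shows that it is at least $\operatorname{tr}(U^TQU)$. Summing over the projectors proves the lemma. □

### A.2 The Strongly Fitted Directions

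Let $t_j>0$ be a median of $|u_j|$, and put $M_0=\sum_j\omega(t_j)x_jx_j^T$. The next lemma removes a subspace so that all columns become short. Zhang (2013) used subspaces of this kind for minimax estimation.

**Lemma 3.** *There is a nonrandom subspace $P$ of dimension $H\le C\ell(1+V)$ such that*
$$\|P^\perp M_0P^\perp\|_F^2\le16V,\qquad \|P^\perp x_j\|\le Ct_j\quad\text{for all }j.$$

*Proof.* Let $A'$ be the part of the sum $M_0$ over those $j$ with $\omega_j\ge\omega(t_j)$. Then $A'\preceq M$, $A'\preceq M_0$ and $EA'\succeq M_0/2$. Lemma 2 gives
$$\operatorname{tr}\{g(M_0)\,EJ\}\ge\tfrac12\|g(M_0)\|_F^2.$$
By Stein's identity, $EJ=E(f-Ef)z^T$, so Bessel's inequality gives $\|EJ\|_F^2\le V$. Hence $\|g(M_0)\|_F^2\le4V$. Let $P_1$ be spanned by the eigenvectors of $M_0$ with eigenvalues at least one. Then $\dim P_1\le16V$, and the first assertion holds for every $P\supseteq P_1$.

For the second assertion, put $v_j=x_j/t_j$. Lemma 1 gives $\|v_j\|\le B^C$. Select these vectors greedily, each time taking one that is farthest from the span of those already selected. Stop when all distances are at most $K_0=2^{15}$. Let $k=\lceil 6\cdot2^{26}V\rceil+1$. We claim that there are at most $C\ell k$ steps.

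Suppose otherwise. The selected distances are nonincreasing, so some $8k$ consecutive ones lie in an interval $[\rho,2\rho]$ with $\rho\ge K_0$. Take any subset $U$ of $2k$ of the corresponding vectors, and project it orthogonally to the vectors selected before this run. The resulting Gram matrix has determinant at least $\rho^{4k}$ and trace at most $8k\rho^2$. Its $k$ largest eigenvalues have product at most $(8\rho^2)^k$, so its $k$th eigenvalue is at least $\rho^2/8$.

Undoing the projection can only increase the eigenvalues. There is therefore a nonrandom $k$-dimensional subspace $W_U$ with
$$\|W_Ur\|^2\le8K_0^{-2}\sum_{j\in U}(v_j^Tr)^2.$$

Each inequality $|v_j^Tr|\le1$ has probability at least $1/2$. With probability at least $1/3$, it thus holds for at least $2k$ vectors in the run. Also $\|f-Ef\|^2\le6V$ with probability at least $5/6$. Hence, with probability at least $1/6$, some $U$ satisfies
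$$\|W_U(z+\mu-Ef)\|\le4\sqrt k/K_0+\sqrt{6V}\le2^{-12}\sqrt k.$$
A ball of radius $a\sqrt k$ in $\mathbf R^k$ has standard Gaussian measure at most $(2a)^k$. The last event therefore has probability at most $2^{8k}2^{-11k}\le1/8$, a contradiction.

Let $P$ be spanned by $P_1$ and the selected vectors. □

Fix this $P$, and write $w_j=P^\perp x_j$ and $s_j=\|w_j\|$. Columns with $s_j=0$ do not contribute to $M_P$, and are omitted from the index sets below. The next proof is an iteration over level sets in the manner of De Giorgi.

**Lemma 4.** *With high probability, there is a set $U$ of columns such that*
$$\sum_{j\in U}(|u_j|+s_j)^{q-2}s_j^2\le C(H+\ell),$$
*and*
$$\frac1{C\ell}\le\frac{|u_j|+s_j}{t_j}\le C\ell\quad\text{for }j\notin U.$$

*Proof.* For a constant $a\ge1$ to be chosen, put
$$m_j=\max(|u_j|,as_j),\qquad \bar m_j=\max(t_j,as_j).$$
Then $\bar m_j$ is a median of $m_j$. For $i\ge0$, let
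$$U_i=\{j:|m_j-\bar m_j|>ias_j\}.$$
Let $G_{ij}$ be the distance from $m_j^{q/2}$ to the interval
$$\{m^{q/2}:m\ge0,\ |m-\bar m_j|\le ias_j\},$$
and put $G_i^2=\sum_jG_{ij}^2$.

Each $G_{ij}$ is the sum of an upper and a lower deviation. These have disjoint supports, and each vanishes with probability at least $1/2$. For such a function, the second moment is at most twice the variance. Moreover, almost everywhere,
$$\|\nabla G_{ij}\|^2\le C\omega_j\|Nx_j\|^2\,1\{j\in U_i,\ |u_j|>as_j\},$$
and $\omega_j\|Nx_j\|^2\le\tau_j$. The Poincaré inequality and (A.3) now give $EG_0^2\le Cd$ and
$$EG_i^2\le CH+C\,E\sum_{j\in U_i}m_j^{q-2}s_j^2. \tag{A.4}$$

Let $i\ge1$ and $j\in U_i$. Between $m_j$ and the range $|m-\bar m_j|\le(i-1)as_j$ lies an interval of length $as_j$ that is contained in $[m_j/2,2m_j]$. Hence
$$G_{i-1,j}^2\ge c\,a^2m_j^{q-2}s_j^2. \tag{A.5}$$
The constants in (A.4) and (A.5) do not depend on $a$. Choose $a$ so large that
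$$EG_i^2\le CH+\tfrac12EG_{i-1}^2.$$
For $i_0=\lceil\log_2B\rceil$, this yields $EG_{i_0}^2\le C(H+1)$.

Since $NMN\preceq I$, the vector $(G_{i_0j})_j$ is a $C$-Lipschitz function of $y$. Thus $G_{i_0}^2\le C(H+\ell)$ with high probability. Take $U=U_{i_0+1}$. The first assertion follows from (A.5).

For $j\notin U$, the ratio $m_j/\bar m_j$ lies between $(i_0+2)^{-1}$ and $i_0+2$, because both numbers are at least $as_j$. Finally, $m_j$ is comparable to $|u_j|+s_j$, and $\bar m_j$ is comparable to $t_j$ by Lemma 3. □

### A.3 The Columns Near Zero

Suppose that $q<2$, so that $\omega$ is singular at zero. Then
$$\omega_j\|x_j\|^2=(q-1)\|x_j\|^q\,\big|u_j/\|x_j\|\big|^{q-2}.$$
By Lemma 1, the event $\mathcal G=\{\|r\|\le2B,\ \|M\|\le B^C\}$ holds with high probability.

**Lemma 5.** *Let $\kappa_j:\mathbf R\to[0,1]$ be nonrandom functions with compact support and finitely many discontinuities. Put*
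$$b_j=\int\omega(u)\kappa_j(u)\,du,\qquad m=H+\sum_jb_js_j.$$
*For $x\ge1$, outside an event of probability $2e^{-x}$, the event $\mathcal G$ implies*
$$\sum_j\kappa_j(u_j)\tau_j\le C(\ell m+x).$$

*Proof.* Choose a subspace $Q$ that minimizes $\dim Q+\sum_jb_j\|Q^\perp x_j\|$. The minimum is at most $m$. Write $v_j=Q^\perp x_j$. Adjoining a unit vector $e\perp Q$ cannot lower the minimum, so
$$1\ge\sum_jb_j\Big\{\|v_j\|-\sqrt{\|v_j\|^2-(e^Tv_j)^2}\Big\}\ge\sum_{v_j\ne0}b_j\frac{(e^Tv_j)^2}{2\|v_j\|}.$$
By the Cauchy–Schwarz inequality,
$$\sum_jb_j|e^Tv_j|\le\sqrt{2m}\quad\text{for every unit vector }e. \tag{A.6}$$

Let $\chi_j(u)=\int_0^u\omega\kappa_j$ and $v=\sum_j\chi_j(u_j)v_j$. Since $|\chi_j|\le b_j$, we have $\|v\|^2\le2m$. By (A.6) and concentration, except with probability $e^{-x}$,
$$\langle z,v\rangle\le\sum_jb_j|z^Tv_j|\le m+2\sqrt{mx}.$$

Apply (A.1) with
$$\Psi(r)=Qr+Q^\perp z+v,$$
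taking $\pi$ to be the density of $N(0,B^2Q+Q^\perp)$. For fixed $Qr$, the map $Q^\perp\Psi$ is strictly monotone in $Q^\perp r$. Hence $\Psi$ is injective. Its Jacobian determinant is $\det(I+M_Q+Q^\perp AQ^\perp)$, where
$$A=\sum_j\kappa_j(u_j)\omega_jx_jx_j^T\preceq M.$$
By Schur complementation, $\det(I+M)\le(1+\|M\|)^{\dim Q}\det(I+M_Q)$. Markov's inequality therefore shows that on $\mathcal G$, except with further probability $e^{-x}$,
$$\log\frac{\det(I+M_Q+Q^\perp AQ^\perp)}{\det(I+M_Q)}\le C\ell\dim Q+2+\langle z,v\rangle+\tfrac12\|v\|^2+x.$$
The left side is at least $(\log2)\operatorname{tr}AN_Q$, because $A\preceq M$. The lemma follows from (A.3). □

### A.4 The Bound at a Fixed Parameter

**Lemma 6.** *For each $\theta\in\Theta$, with high probability,*
$$S\le\ell^C\Phi(V),\qquad |\sqrt L-\sqrt R|\le C\sqrt\ell,\qquad |Z|\le\ell^C\Phi(R)^{1/2}.$$

*Proof.* Work on the event of Lemma 4. Call a column *near* if $q<2$ and $|u_j|\le s_j$, and *far* otherwise. Far columns satisfy $\omega_j\le C(|u_j|+s_j)^{q-2}$. Let $M_1$ be the sum of $\omega_jw_jw_j^T$ over far columns outside $U$. Lemmas 3 and 4 give
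$$\|M_1\|_F^2\le\ell^CV,\qquad \sum_{j\in U,\ j\text{ far}}\omega_js_j^2\le\ell^C(1+V). \tag{A.7}$$

*Step 1: weights for the near columns.* Steps 1 and 2 concern only $q<2$. For a large constant $C_1$, define the nonrandom objects
$$I_0=\{j:t_j\le\ell^{C_1}s_j\},\qquad M_*=\sum_{j\in I_0}\omega(s_j)w_jw_j^T,\qquad h_j=\frac{w_j^TM_*w_j}{s_j^2}.$$
By Lemma 3, $\|M_*\|_F^2\le\ell^CV$. For $j\in I_0$, set
$$\kappa_j(u)=\min\{1,\ h_j|u/s_j|^{q-2}\}\,1\{|u|\le s_j\}.$$

The definition of $\alpha$ gives $(2-q)(1+\alpha)\le1$. Put $\alpha'=\alpha-1/\ell>0$. Since $\min(1,t)\le t^{\alpha'}$,
$$b_js_j\le2\omega(s_j)s_j^2h_j^{\alpha'}\int_0^1t^{(q-2)(1+\alpha')}\,dt\le4\ell\,\omega(s_j)s_j^2h_j^{\alpha'}.$$
Summing over $I_0$, we have
$$\sum\omega(s_j)s_j^2=\operatorname{tr}M_*\le\sqrt d\,\|M_*\|_F,\qquad \sum\omega(s_j)s_j^2h_j=\|M_*\|_F^2.$$
Hölder's inequality and $d^{1/\ell}\le e$ now give
$$\sum_{j\in I_0}b_js_j\le4\ell\,d^{(1-\alpha')/2}\|M_*\|_F^{1+\alpha'}\le\ell^C\Phi(V). \tag{A.8}$$

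*Step 2: near columns outside $I_0$.* With high probability, $|w_j^T(r-Er)|\le C_2\sqrt\ell\,s_j$ for all $j$. For $\xi\in P$, define
$$I(\xi)=\big\{j\notin I_0:\ |x_j^T(\xi+P^\perp Er)|\le(1+C_2\sqrt\ell)s_j\big\}.$$
Every near column outside $I_0$ belongs to $I(Pr)$. Conversely, $j\in I(Pr)$ implies $|u_j|\le C\sqrt\ell\,s_j$. If $C_1$ is large enough, Lemma 4 then forces $j\in U$. Therefore
$$\sum_{j\in I(Pr)}s_j^q\le\ell^C(1+V). \tag{A.9}$$

The set $I(\xi)$ is determined by membership of $\xi$ in at most $2p$ half-spaces of an $H$-dimensional space. It thus takes at most $(2p+1)^H$ values. For each possible value $I$, extend the definition of the weights by
$$\kappa_j(u)=1\{|u|\le s_j\}\ \text{ for }j\in I,\qquad \kappa_j=0\ \text{ for }j\notin I_0\cup I.$$
For $j\in I$ we have $b_js_j=2s_j^q$.

Apply Lemma 5 to all these choices, with $x=H\log(2p+1)+C\ell$. By (A.8) and (A.9), the weights corresponding to $I(Pr)$ satisfy, with high probability,
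$$T:=\sum_j\kappa_j(u_j)\tau_j\le\ell^C\Phi(V). \tag{A.10}$$
If $q\ge2$, put $T=0$.

*Step 3: from leverage to $S$.* Abbreviate $\kappa_j=\kappa_j(u_j)$. Write $M_P=M_1+M_2+M_3$, where $M_2$ collects the near columns with $\kappa_j\le1/2$. All those columns belong to $I_0$. The matrix $M_3$ collects the remaining near columns and the far columns in $U$. By (A.3) and (A.7),
$$\operatorname{tr}M_3N_P\le2T+\ell^C(1+V).$$
Since $0\preceq N_PJ_P\preceq J_P$ and $N_PJ_P\preceq N_P$,
$$\|J_P\|_F^2=\operatorname{tr}(M_PN_PJ_P)\le(\|M_1\|_F+\|M_2\|_F)\|J_P\|_F+\operatorname{tr}M_3N_P. \tag{A.11}$$

For a column in $M_2$, put $k_j=\omega_j/\omega(s_j)$, so that $\kappa_j=h_jk_j$. Let $A_2=\sum\kappa_j\omega_jw_jw_j^T$, summed over these columns. Using $k_jk_l\le(k_j^2+k_l^2)/2$, we find
$$\|M_2\|_F^2=\sum_{j,l}k_jk_l\,\omega(s_j)\omega(s_l)(w_j^Tw_l)^2\le\sum_jk_j^2\,\omega(s_j)\,w_j^TM_*w_j=\operatorname{tr}A_2.$$
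Because $A_2\preceq M_2/2$,
$$\operatorname{tr}A_2=\operatorname{tr}A_2N_P+\operatorname{tr}A_2J_P\le T+\tfrac12\|M_2\|_F\|J_P\|_F.$$
Hence $\|M_2\|_F\le\sqrt T+\|J_P\|_F/2$. Substitution in (A.11) gives
$$\|J_P\|_F^2\le C\big(\|M_1\|_F^2+T+\operatorname{tr}M_3N_P\big)\le\ell^C\Phi(V).$$
The bound on $S$ follows from (A.3).

*Step 4: the other bounds.* The function $\sqrt L$ is 1-Lipschitz, and has variance at most one. Concentration gives the second assertion. Since $V\le R$, we now have $S+L\le\ell^C\Phi(R)$ with high probability. Apply Markov's inequality to (A.2), with $t=\pm\frac12\Phi(R)^{-1/2}$, to obtain the third. □

### A.5 Uniformity in the Parameters

The function $\mathrm{df}$ can change sharply when a coefficient crosses zero. The next lemma shows that the total effect of such crossings is bounded. Its selection of columns by volume follows Gu and Eisenstat (1996).

**Lemma 7.** *There is a nonrandom set $\mathcal N\subset\Theta$, of cardinality at most $B^C$, with the following property. With probability at least $1-B^{-2}$, each $\theta\in\Theta$ and its nearest point $\theta_0\in\mathcal N$ give values of*
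$$\mathrm{df},\quad\sqrt S,\quad\sqrt L,\quad Z,\quad\sqrt V,\quad\sqrt R$$
*that differ by at most $C$.*

*Proof.* Return to the original columns, absorbing the scale factor of (2.1) into functions $\psi_\theta$ and $\omega_\theta=\psi_\theta'$. For $|u|\le2B^2$, the function $\psi_\theta(u)$ is $B^C$-Lipschitz in $\theta$. The residual is a 1-Lipschitz function of the response. It follows from (2.1) that, on $\|z\|\le B$,
$$\|f_\theta-f_{\theta_0}\|=\|r_\theta-r_{\theta_0}\|\le B^C\|\theta-\theta_0\|. \tag{A.12}$$

We choose three negative powers of $B$, in the order $\delta,\delta_1,\delta_2$, and then an integer constant $k$. First choose $\delta$ so that the bound in Lemma 1 is at most $B^{-2k}$ for every $k$. Let $\mathcal N$ be a $\delta_2$-net of $\Theta$. Whatever fixed power $\delta_2$ is, a union bound shows that for large enough $k$, with probability at least $1-B^{-2}$, we have $\|z\|\le B$ and
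$$\|Wr_{\theta_0}\|>\delta \tag{A.13}$$
for every $\theta_0\in\mathcal N$ and every span $W$ of $k$ independent columns. Work on this event.

Let $U=\{j:|x_j^Tr_{\theta_0}|\le\delta_1\}$. Take $\delta_2$ so small that the distance in (A.12) is at most $\min(\delta/2,\delta_1/B,B^{-2})$. At either $\theta$ or $\theta_0$, the vectors $v_j=\sqrt{\omega_j}\,x_j$, $j\in U$, then satisfy
$$(v_j^Tr)^2\le B^C\delta_1,$$
because $q>1$. Infinite weights occur only when $x_j^Tr=0$. They may be replaced by finite ones, with a limit taken afterwards.

We claim that $M_U=\sum_{j\in U}v_jv_j^T$ has fewer than $k$ eigenvalues above $B^{-1}$. Otherwise, select $k$ of the $v_j$ with maximal volume. Let $e_i$ be the distance of the $i$th selected vector from the span of the other $k-1$. By maximality, every $v_j$ is within $e_i$ of that span, so $pe_i^2\ge B^{-1}$. The pseudoinverse of the selected matrix has squared Frobenius norm $\sum e_i^{-2}\le B^3$. Its column span $W$ consequently satisfies
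$$\|Wr\|^2\le B^C\delta_1,$$
with $C$ independent of $k$. If $\delta_1$ is small enough relative to $\delta$, this contradicts (A.13).

Thus $\operatorname{tr}g(M_U)\le k+1$. At both parameters, $J-g(M-M_U)$ is positive semidefinite, with trace at most $\operatorname{tr}g(M_U)\le k+1$.

For $j\notin U$, a sufficiently small $\delta_2$ makes the weights at $\theta$ and $\theta_0$ agree within a factor $1+B^{-2}$. Since $g(aA)\preceq a\,g(A)$ for $a\ge1$, the assertions for $\mathrm{df}$ and $\sqrt S$ follow. Those for $\sqrt L$ and $Z$ follow from (A.12).

Finally, (A.12), the bound $\|f_\theta\|\le\|y\|$ and the Gaussian tail of $\|z\|$ give $E\|f_\theta-f_{\theta_0}\|^2\le C$. This proves the assertions for $\sqrt V$ and $\sqrt R$. □

### A.6 Proofs of the Main Results

**Proof of Theorem 1.** Apply Lemma 6 at every point of $\mathcal N$, and then apply Lemma 7. With probability at least $1-2B^{-2}$, the three bounds of Lemma 6 hold throughout $\Theta$, with larger constants. Since $V\le ES\le d$, the first bound gives (3.1). The exceptional event contributes at most one to $ES$, because $S\le d\le B$. □

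**Proof of Theorem 2.** On the same event, $R\le2L+C\ell$. Hence
$$|Z(\theta)|\le\ell^C\Phi\{L(\theta)\}^{1/2}\quad\text{for all }\theta\in\Theta. \tag{A.14}$$
Young's inequality bounds the right side by $\epsilon L+\epsilon^{-1}\ell^Cd^\nu$. Here we use $(1-\alpha)/4=\nu(3-\alpha)/4$ and $(1+\alpha)/(3-\alpha)\le1$. The identity
$$C_p=\|z\|^2+L-2Z \tag{A.15}$$
now proves (4.1). Apply (4.1), with $\epsilon/3$ in place of $\epsilon$, at $\hat\theta$ and at any other point of $\Lambda$. This gives (4.2).

Let $\Pi$ be the projector on the column space of $X$. The definition of $Z$ gives
$$\mathrm{df}\le|Z|+\|\Pi z\|\sqrt L. \tag{A.16}$$
With high probability, $\|\Pi z\|\le\sqrt d+C\sqrt\ell$ and $|\hat\sigma^2-1|\le C\ell/\sqrt{n-d}$. If $n\ge2d$, estimating the variance therefore changes the criterion by at most $\ell^C(|Z|+\sqrt L)$. This is absorbed in (A.14). □

**Proof of Corollary 1.** The uniform bound $|\sqrt L-\sqrt R|\le C\sqrt\ell$ shows that $\inf_\Lambda L/(\ell^Cd^\nu)\to\infty$ in probability. The first assertion follows from (4.2). For the second, direct expansion gives
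$$n\,\mathrm{GCV}-\|z\|^2=\frac{L-2Z+2\,\mathrm{df}\,(\|z\|^2/n-1)-\|z\|^2\mathrm{df}^2/n^2}{(1-\mathrm{df}/n)^2}.$$
Uniformly on $\Lambda$, $Z=o_P(1)L$. By (A.16),
$$\mathrm{df}\,\big|\|z\|^2/n-1\big|=O_P(1)(|Z|+\sqrt L).$$
Combining (A.16) with $\mathrm{df}\le d$ also gives $\mathrm{df}^2\le2d|Z|+2\|\Pi z\|^2L$. Since $d/n\to0$, we conclude that $n\,\mathrm{GCV}-\|z\|^2=\{1+o_P(1)\}L$ uniformly on $\Lambda$. □

**Proof of Theorem 3.** For orthonormal columns, the coordinates satisfy
$$y_i=r_i+f_i,\qquad f_i=\eta\psi(r_i),\qquad J_{ii}=\frac{\eta\omega(r_i)}{1+\eta\omega(r_i)},$$
where $\eta=\{2/(\lambda\gamma)\}^{q-1}$. Take $\gamma=\Gamma$, so that $2-q=1/(1+\alpha)>1/2$. For small $\eta$, put $\delta=\eta^{1+\alpha}$.

If $|y_i|\le\delta$, then $J_{ii}\ge c$. If $|y_i|\ge2\delta$, then $|r_i|\ge|y_i|/2$, so $J_{ii}\le C(\delta/|y_i|)^{2-q}$. Also $|f_i|\le\eta|y_i|^{q-1}$. Hence, for $|\mu_i|\le1$,
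$$c\delta\le EJ_{ii}^2\le C\delta,\qquad EJ_{ii}^4\le C\delta,\qquad Ef_i^2\le C\eta^2. \tag{A.17}$$
The choice $\eta=d^{-1/2}$ proves part 1. This value of $\eta$, and the one used below, correspond to $\lambda\in[B^{-1},B]$.

For part 2, let $a=d^{(\nu'-1)/2}$ be the common mean. Taking $\lambda=B$ gives $R\le C\|\mu\|^2$.

For the lower bound on $R$, fix any $\theta$ and let $m(s)$ be the expected fitted coordinate when the mean is $s$. The fit is an odd increasing function, so $m(0)=0$ and
$$m'(s)=e^{-s^2/2}\int J_{11}(y)\phi(y)\cosh(sy)\,dy.$$
Thus $m'(s)\le2m'(a)$ for $0\le s\le a$. If $m'(a)\le1/4$, the bias in each coordinate is at least $a/2$. Otherwise, the variance in each coordinate is at least $m'(a)^2\ge1/16$. In both cases $R\ge\|\mu\|^2/16$.

Now let $\theta_1$ have $\gamma=\Gamma$ and $\eta=c_0d^{-1/(3-\alpha)}$, where $c_0$ is a small constant. Then
$$d\eta^2=c_0^2d^\nu,\qquad \sqrt{d\delta}=c_0^{(1+\alpha)/2}d^\nu.$$
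The variables $Y_i=z_if_i-J_{ii}$ are independent and identically distributed, with mean zero. Since $\eta^2=o(\delta)$, (A.17) shows that $EY_i^2$ is of order $\delta$ and that $EY_i^4\le C\delta$. Because $d\delta\to\infty$, Lyapunov's theorem applies to their sum. Also
$$Z(\theta_1)=\sum_iY_i-a\sum_iz_i=\sum_iY_i+o_P(d^\nu).$$
With probability at least $0.4-o(1)$, we therefore have both
$$Z(\theta_1)\ge c\,c_0^{(1+\alpha)/2}d^\nu\qquad\text{and}\qquad L(\theta_1)\le Cc_0^2d^\nu.$$
For small $c_0$, this gives $C_p(\theta_1)-\|z\|^2\le-c\,d^\nu$. By (A.15), $Z(\hat\theta)\ge c\,d^\nu$ for large $d$. Inequality (A.14) then forces $L(\hat\theta)\ge d^\nu/\ell^C$. □

**Proof of Proposition 1.** Constants here depend on $\gamma$. Now $q>2$ and $|r_i|\le|z_i|$. Since $(\gamma-1)(q-1)=1$, each of the first $d$ coordinates contributes at most $\eta|z_i|^{q-2}$ to Fu's effective number of parameters, which we denote by $\tilde p$. As $\eta\to0$,
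$$Ef_i^2=O(\eta^2),\qquad Ez_if_i=\eta E|z_i|^q+O(\eta^2),$$
and $E|z_i|^q=(q-1)E|z_i|^{q-2}$. Hence
$$d^{-1}E\{\|y-f\|^2+2\tilde p-\|z\|^2\}\le-2\eta(q-2)E|z_1|^{q-2}+O(\eta^2).$$
Fix $\eta$ small enough that the right side is negative, and let $\lambda_0$ be the corresponding penalty.

At $(\lambda_0,\gamma)$, $n$ times the criterion equals $\|y-f\|^2+2\tilde p+o_P(d)$. By the law of large numbers, this is at most $\|z\|^2-cd$ with probability tending to one. At every $\theta$, however, $n$ times the criterion is at least
$$\|y-f\|^2\ge\|z\|^2-2\|\Pi z\|\sqrt{L(\theta)}.$$
Since $\|\Pi z\|^2/d\to1$ in probability, the proposition follows. □
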